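# Subexponential Complexity of the P₀-Matrix Linear Complementarity Problem When the Solution Has a Well-Conditioned Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the complexity of the linear complementarity problem with a $P_0$-matrix $M$ by a condition number attached to the solution rather than to the whole matrix. Let $\|M\|_\infty,\|q\|_\infty\le1$. Suppose that there is a solution $(x^*,y^*)$ for which the principal submatrix of $M$ on the indices with $y_i^*<\delta$ has Mathias–Pang constant at least $\delta$. A deterministic algorithm, combining noninterior path following with enumeration, then finds $x$ with $\|\min\{x,Mx+q\}\|_\infty\le\epsilon$ in

$$(n/\delta)^{O(\sqrt{n\log n})}+O(\delta^{-2}\log(1/\epsilon))$$

Newton steps in exact real arithmetic. The rest of $M$ may be arbitrarily ill-conditioned. The proof rests on a decomposition valid for every normalized $P_0$-matrix: the indices can be arranged in blocks so that the regularized Newton matrices of each block have controlled inverses, and the feedback from later to earlier blocks is close to having low rank. Without the $P_0$-property, the exponential time hypothesis excludes a subexponential algorithm in the Turing model, even for constant $\delta$ and $\epsilon$.

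**Key Words.** Linear complementarity, $P$-matrices, smoothing methods, subexponential algorithms, sign-real spectral radius.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,M)$ asks for $x,y\in\mathbb R^n$ with

$$y=Mx+q,\qquad x\ge0,\qquad y\ge0,\qquad x^Ty=0. \tag{1}$$

Throughout, $n\ge2$, and $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. The data are scaled so that $\|M\|\le1$ and $\|q\|\le1$. We call $x$ an $\epsilon$-solution if $\|\min\{x,Mx+q\}\|\le\epsilon$. A matrix is a $P$-matrix if its principal minors are positive, and a $P_0$-matrix if they are nonnegative.

For $P$-matrices, Burke and Xu (Ref. 1) analyzed a noninterior method based on the Chen–Harker–Kanzow–Smale smoothing function (Refs. 2–4). In our scaling, it finds an $\epsilon$-solution in $O(l(M)^{-2}\log(2/\epsilon))$ Newton steps, where

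$$l(A):=\min_{\|u\|=1}\ \max_i\ u_i(Au)_i \tag{2}$$

is the constant of Mathias and Pang (Ref. 5); see Remark 2.1. They pointed out that such a bound hides the dependence on the dimension. In fact, $l(M)$ can be exponentially small in $n$ because of principal submatrices that play no part in the solution.

Later bounds also depend on global properties of $M$. Polynomial complexity of a smoothing Newton method is now known for symmetric cone programming (Ref. 6), which is a monotone problem. For sufficient matrices, the interior-point method of Ref. 7 has complexity linear in the handicap. E.-Nagy and Végh (Ref. 8) replaced the handicap by its best value under diagonal scaling, and Ma, Végh, and Vladu (Ref. 9) reduced the dependence to a square root. These parameters can be exponentially large. The best bound in terms of $n$ that we know for all $P$-matrices is the randomized bound $O(1.4143^n)$ of Ref. 10. For $P_0$-matrices, the problem is NP-complete (Ref. 7).

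We ask what can be done when good conditioning is assumed only where the solution is supported.

**Definition 1.1.** Let $0<\delta\le1$. A solution $(x^*,y^*)$ of LCP$(q,M)$ is *$\delta$-regular* if the set

$$\alpha:=\{i:y_i^*<\delta\}$$

is empty or satisfies $l(M_{\alpha\alpha})\ge\delta$.

This holds, for instance, if $M_{\alpha\alpha}$ has a positive diagonal and is row diagonally dominant with margin $\delta$. The solution of a $P$-matrix problem is always $l(M)$-regular, but it can be $1/3$-regular while $l(M)<4^{2-n}$; see Example 6.1.

Our main result, Theorem 5.1, states that if $M$ is a $P_0$-matrix and a $\delta$-regular solution exists, then an $\epsilon$-solution can be computed in

$$(n/\delta)^{O(\sqrt{n\log n})}+O(\delta^{-2}\log(1/\epsilon)) \tag{3}$$

Newton steps. The total number of arithmetic operations is at most $n^{O(1)}$ times (3). Neither $\alpha$ nor $\delta$ has to be known. For $\delta\ge n^{-O(1)}$, the first term is $2^{O(\sqrt n\log^{3/2}n)}$. We know of no earlier $2^{o(n)}$ bound for this class, even when $M$ is a $P$-matrix, $\delta$ is constant, and $M_{\alpha\alpha}$ is a multiple of the identity.

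The proof explains how the dimension enters the conditioning of Newton matrices. We use the smoothing function

$$\phi_{\mu,\theta}(a,b)=a+b-(1-\theta)\sqrt{(a-b)^2+4\mu^2},\qquad 0\le\theta<1, \tag{4}$$

which is the function of Refs. 2–4 when $\theta=0$. We show that, for a $P_0$-matrix and $\theta>0$, a very ill-conditioned Newton matrix reveals a partition of the indices for which one off-diagonal block of $M$ is close to having low rank. Thus path following either succeeds or splits the problem, and the few real numbers that pass backward across the split can be enumerated.

Several ingredients come from earlier work. We use a theorem of Rump (Ref. 11) to attach weights to a Newton matrix; this device was brought into the analysis of complementarity algorithms in Ref. 9. The passage from a small block of an inverse to a low-rank block is an approximate form of the nullity theorem (Ref. 12). The split is selected by region growing (Ref. 13). The overall pattern of decomposition followed by subspace enumeration resembles that of Arora, Barak, and Steurer (Ref. 14).

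The result does not give a subexponential algorithm for all $P$-matrix problems, since $\delta$ itself can be exponentially small. Also, Definition 1.1 controls every principal submatrix of $M_{\alpha\alpha}$, so it asks for more than a well-conditioned basis matrix. We work in exact real arithmetic with square roots and give no rounding analysis.

Section 2 contains error bounds at a regular solution, and Section 3 gives the path-following routine. The decomposition is proved in Section 4 and the bound (3) in Section 5. Section 6 discusses the assumptions.

## 2. Error Bounds at a Regular Solution

We use the following standard facts (Ref. 15). A matrix $A$ is a $P$-matrix if and only if $l(A)>0$, and in that case LCP$(p,A)$ has exactly one solution for each $p$. Adding a positive diagonal matrix to a $P_0$-matrix gives a $P$-matrix.

If $l(A)\ge\delta>0$, then (2) shows that the same inequality holds for every principal submatrix of $A$, and for $A+\tau I$ with $\tau\ge0$. Moreover, if $x$ and $x'$ solve LCP$(p,A)$ and LCP$(p',A)$, then

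$$\|x-x'\|\le\|p-p'\|/\delta. \tag{5}$$

Indeed, with $u=x-x'$, complementarity gives $u_i(Au+p-p')_i\le0$ for all $i$. Hence $\delta\|u\|^2\le\|u\|\,\|p-p'\|$.

**Remark 2.1.** In Ref. 1, $l(M)$ denotes the minimum of (2) over all principal pivotal transforms of $M$. The two definitions agree for $P$-matrices with $\|M\|\le1$. A pivot exchanges entries of $u$ and $Mu$ without changing their products, and the new argument has norm at most $\|u\|$.

The first lemma shows that a small residual forces a point to lie near a regular solution, however ill-conditioned the rest of the matrix is. It is a quantitative version of the known uniqueness of isolated solutions for $P_0$-matrices (see Ref. 16).

**Lemma 2.1.** Let $N$ be a $P_0$-matrix with $\|N\|\le1$, and let $(x^*,y^*)$ be a $\delta$-regular solution of LCP$(p^*,N)$. If

$$\|p-p^*\|+2\|\min\{x,Nx+p\}\|\le\rho<\delta^2/2,$$

then $\|x-x^*\|\le2\rho/\delta$. In particular, the solution is unique.

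**Proof.** Put

$$e=\min\{x,Nx+p\},\qquad \bar x=x-e,\qquad \bar p=p+Ne-e.$$

Then $\bar x$ solves LCP$(\bar p,N)$, and $\|\bar p-p^*\|\le\rho$.

Let $\tau>0$ be so small that

$$\rho_\tau:=\rho+\tau\|\bar x-x^*\|<\delta^2/2,$$

and put $N_\tau=N+\tau I$. The vector $\bar x$ solves LCP$(\bar p-\tau\bar x,N_\tau)$, and the pair $(x^*,y^*)$ solves LCP$(p^*-\tau x^*,N_\tau)$. The two constant vectors differ by at most $\rho_\tau$.

Let $\alpha=\{i:y_i^*<\delta\}$. Define $\hat x$ to be zero outside $\alpha$, and let $\hat x_\alpha$ solve LCP$((\bar p-\tau\bar x)_\alpha,(N_\tau)_{\alpha\alpha})$. Since $x^*$ also vanishes outside $\alpha$, (5) gives $\|\hat x-x^*\|\le\rho_\tau/\delta$. For $i\notin\alpha$, it follows that

$$(N_\tau\hat x+\bar p-\tau\bar x)_i\ge y_i^*-\rho_\tau/\delta-\rho_\tau\ge\delta-2\rho_\tau/\delta>0.$$

Thus $\hat x$ solves LCP$(\bar p-\tau\bar x,N_\tau)$. As $N_\tau$ is a $P$-matrix, $\hat x=\bar x$.

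Letting $\tau\downarrow0$ yields $\|\bar x-x^*\|\le\rho/\delta$. The claim follows because $\|e\|\le\rho/2$. □

We need a similar statement for the regularized function (4). Given $N$, $p$, and $\theta$, define

$$\Phi_\mu(x)_i:=\phi_{\mu,\theta}(x_i,y_i),\qquad y=Nx+p.$$

At $\mu=0$, we have componentwise

$$\Phi_0(x)=2\min\{x,y\}+\theta|x-y|. \tag{6}$$

A *$\theta$-Newton matrix* of $N$ is a matrix

$$J=D_1+D_2N, \tag{7}$$

where $D_1,D_2$ are positive diagonal matrices with $D_1+D_2=2I$ and all diagonal entries at least $\theta$. If $N$ is a $P_0$-matrix, then so is $D_2N$, and hence $J$ is nonsingular. If $\|N\|\le1$, then $\|J\|\le2$. For $\mu>0$, the Jacobian of $\Phi_\mu$ is a $\theta$-Newton matrix.

**Lemma 2.2.** Let $N,p^*,x^*,y^*$ be as in Lemma 2.1, with $\|x^*-y^*\|\le2/\delta$. Suppose that

$$\|p-p^*\|\le\rho<\delta^2/10,\qquad 0<\theta\le\rho\delta/5.$$

Then every $x$ with $\|\Phi_0(x)\|\le3\rho$ satisfies $\|x-x^*\|\le10\rho/\delta$.

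**Proof.** Let

$$K=\{x:\|x-x^*\|\le1\},\qquad Z=\{z:\|z\|\le3\rho\}.$$

For $x\in K$, we have $\|x-y\|\le2/\delta+2+\rho\le5/\delta$, so that $\theta\|x-y\|\le\rho$. If also $\Phi_0(x)\in Z$, then (6) gives $2\|\min\{x,y\}\|\le4\rho$. Lemma 2.1, with $5\rho$ in place of $\rho$, yields

$$\|x-x^*\|\le10\rho/\delta<1. \tag{8}$$

It remains to prove that no point outside $K$ is mapped into $Z$.

The secant slopes of the absolute value lie in $[-1,1]$. Therefore, for any $x$ and $x'$, there is a $\theta$-Newton matrix $J$ with $\Phi_0(x)-\Phi_0(x')=J(x-x')$. So $\Phi_0$ is injective, and $\Phi_0(\operatorname{int}K)$ is open by invariance of domain.

By (8),

$$Z\cap\Phi_0(\operatorname{int}K)=Z\cap\Phi_0(K).$$

This set is both open and closed in $Z$. It contains $\Phi_0(x^*)$, because $\|\min\{x^*,Nx^*+p\}\|\le\rho$. Since $Z$ is connected, $Z\subseteq\Phi_0(K)$, and injectivity completes the proof. □

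## 3. Noninterior Path-Following Algorithm

The following routine is a fixed-step variant of the method of Ref. 1. It receives a trial bound $C$ for the inverse Jacobians and reports any matrix that violates it.

**Algorithm 3.1.**

Step 0. Input. A $P_0$-matrix $N$ with $\|N\|\le1$, a vector $p$, and numbers $\theta\in[0,1)$, $C\ge1$, $r\in(0,1]$ are given. Set
$$x=0,\qquad \mu=\mu_0:=1+\|p\|,\qquad \lambda=1/(8C^2).$$

Step 1. Stopping Test. If $6\mu\le r$, return the vector $x$.

Step 2. Conditioning Test. Let $J$ be the Jacobian of $\Phi_\mu$ at $x$. If $\|J^{-1}\|>C$, return the matrix $J$.

Step 3. Newton Step. Replace $x$ by $x-\lambda J^{-1}\Phi_\mu(x)$, then replace $\mu$ by $(1-\lambda/3)\mu$, and go to Step 1.

**Lemma 3.1.** Algorithm 3.1 stops after at most $\lceil24C^2\ln(6\mu_0/r)\rceil$ Newton steps. It returns either

(i) a vector $x$ with $\|\Phi_0(x)\|\le r$ and $\|x\|\le12C\mu_0$, or

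(ii) a $\theta$-Newton matrix $J$ of $N$ with $\|J^{-1}\|>C$.

If $l(N)\ge\delta$ and $C\ge1/\delta$, then (i) occurs.

**Proof.** The function $\sqrt{z^2+4\mu^2}$ is $2$-Lipschitz in $\mu$, and its second derivative in $z$ lies in $[0,1/(2\mu)]$. Since $\|I-N\|\le2$, we obtain

$$\|\Phi_\mu(x+h)-\Phi_\mu(x)-Jh\|\le\|h\|^2/\mu, \tag{9}$$

$$\|\Phi_\mu(x)-\Phi_{\mu'}(x)\|\le2|\mu-\mu'|. \tag{10}$$

We claim that $\|\Phi_\mu(x)\|\le4\mu$ whenever Step 1 is reached. Initially,

$$\|\Phi_{\mu_0}(0)\|\le2\|p\|+2\mu_0\le4\mu_0.$$

If the claim holds before Step 3, then the step $h$ satisfies $\|h\|\le4\lambda C\mu$. By (9),

$$\|\Phi_\mu(x+h)\|\le4(1-\lambda)\mu+16\lambda^2C^2\mu=(4-2\lambda)\mu.$$

For $\mu'=(1-\lambda/3)\mu$, inequality (10) now gives

$$\|\Phi_{\mu'}(x+h)\|\le(4-4\lambda/3)\mu=4\mu',$$

which proves the claim.

The iteration bound follows from $\lambda/3=1/(24C^2)$. A returned vector satisfies $\|\Phi_0(x)\|\le6\mu\le r$ by (10). Summing the step lengths gives $\|x\|\le12C\mu_0$.

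Finally, suppose that $l(N)\ge\delta$ and $\|u\|=1$. Choose $i$ with $u_i(Nu)_i\ge\delta$. The two factors have the same sign and absolute value at most one, so each has absolute value at least $\delta$. By (7), $|(Ju)_i|\ge2\delta$. Hence $\|J^{-1}\|\le1/(2\delta)$, and (ii) is excluded. □

## 4. Decomposition of P₀-Matrices

We now show how to use outcome (ii) of Lemma 3.1. This section makes no assumption about solutions. Fix $\theta\in(0,1)$ and $\gamma\in(0,1]$, and put

$$t=\lceil\gamma^{-1}\log_2n\rceil,\qquad R=(3n/\theta)^3,\qquad C=R^{2t+2}. \tag{11}$$

The sign-real spectral radius $\rho^S(H)$ of a real square matrix $H$ is the largest absolute value of a real eigenvalue of $SH$, where $S$ ranges over the diagonal matrices with entries $\pm1$.

**Theorem 4.1.** See Ref. 11, Theorem 5.5. For distinct indices $i_1,\dots,i_k$, with $k\ge1$,

$$|H_{i_1i_2}H_{i_2i_3}\cdots H_{i_ki_1}|^{1/k}\le(3+2\sqrt2)\,\rho^S(H).$$

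The next lemma adapts the weight construction of Ref. 9 to the matrices (7).

**Lemma 4.1.** Let $J$ be a $\theta$-Newton matrix of a $P_0$-matrix $N$, and let $H=J^{-1}$. In polynomially many operations, one can compute weights $w_i>0$ with

$$|H_{ij}|\le(6/\theta)\,w_i/w_j,\qquad\text{for all }i,j. \tag{12}$$

**Proof.** Suppose that $SHv=\xi v$, with $v\ne0$ and $\xi$ real, $|\xi|>1/\theta$. Then $u=Hv\ne0$ satisfies

$$(D_1-\xi^{-1}S+D_2N)u=0.$$

This is impossible, since $D_1-\xi^{-1}S$ is a positive diagonal matrix and $D_2N$ is a $P_0$-matrix. Thus $\rho^S(H)\le1/\theta$.

Give the arc $(i,j)$ the weight $\theta|H_{ij}|/6$. By Theorem 4.1, the product of the weights on any cycle is at most one. Let $w_i$ be the largest product along a walk starting at $i$, where the empty walk has product one. These numbers are finite and can be computed by the multiplicative Bellman–Ford algorithm. They satisfy $w_i\ge(\theta|H_{ij}|/6)w_j$, which is (12). □

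The following lemma is the central step of the paper.

**Lemma 4.2.** Let $N$ be a $P_0$-matrix of order $m\le n$ with $\|N\|\le1$. Let $J$ be a $\theta$-Newton matrix of $N$ with $\|J^{-1}\|>C$. In a number of operations polynomial in $n$ and $t$, one can compute a partition of the indices into nonempty sets $P,P'$ and a matrix $L$ such that

$$\operatorname{rank}L\le\gamma\min\{|P|,|P'|\},\qquad \|N_{PP'}-L\|\le\theta/n. \tag{13}$$

**Proof.** Take $H$ and $w$ from Lemma 4.1, scaled so that $\min_iw_i=1$. Some entry of $H$ exceeds $C/n$ in absolute value. By (12),

$$\max_iw_i>\theta C/(6n)\ge R^{2t+1}.$$

Define the levels

$$S_a=\{i:R^a\le w_i<R^{a+1}\}\quad(0\le a\le2t),\qquad S_{2t+1}=\{i:w_i\ge R^{2t+1}\},$$

and put

$$P_a=\bigcup_{b<a}S_b,\qquad Q_a=\bigcup_{b>a}S_b.$$

Both $S_0$ and $S_{2t+1}$ are nonempty.

We first find a thin level, namely an $a\in\{1,\dots,2t\}$ with

$$|S_a|\le\gamma\min\{|P_a|,\,m-|P_a|\}. \tag{14}$$

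Note that $(1+\gamma)^t\ge2^{\gamma t}\ge n$.

Suppose that $|P_{t+1}|\le m/2$. If $|S_a|>\gamma|P_a|$ for all $a=1,\dots,t$, then $|P_{t+1}|>(1+\gamma)^t\ge n$, which is impossible. So some $a\le t$ satisfies $|S_a|\le\gamma|P_a|$, and (14) follows.

Otherwise, $|Q_t|<m/2$. The same argument, starting from $Q_{2t}\ne\emptyset$, gives an $a\in\{t+1,\dots,2t\}$ with $|S_a|\le\gamma|Q_a|$. Since $|Q_a|\le m-|P_a|\le|Q_t|<m/2$, we again obtain (14).

Set $P=P_a$, $Q=Q_a$, and $P'=S_a\cup Q$. For $i\in P$ and $j\in Q$, we have $w_i/w_j\le1/R$, and so $|H_{ij}|\le6/(\theta R)$. Let $v$ be supported on $Q$, and let $u=Hv$. Since $\|v\|=\|Ju\|\le2\|u\|$,

$$\|u_P\|\le\eta\|u\|,\qquad \eta:=12n/(\theta R)<1. \tag{15}$$

In particular, $\|u\|=\|u_{P'}\|$. The linear map $v\mapsto u_{P'}$ is therefore injective, and its range $W\subseteq\mathbb R^{P'}$ has codimension $|S_a|$.

The rows of $Ju=v$ indexed by $P$ read

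$$J_{PP}u_P+(D_2)_{PP}N_{PP'}u_{P'}=0.$$

Since $\|J_{PP}\|\le2$ and $D_2\ge\theta I$, inequality (15) gives

$$\|N_{PP'}z\|\le(2\eta/\theta)\|z\|,\qquad\text{for all }z\in W.$$

Let $\Pi$ be the orthogonal projector onto $W$, and set $L=N_{PP'}(I-\Pi)$. Then $\operatorname{rank}L\le|S_a|$. As $\|\Pi\|\le\sqrt n$,

$$\|N_{PP'}-L\|=\|N_{PP'}\Pi\|\le\frac{2\eta\sqrt n}{\theta}=\frac{24n^{3/2}}{\theta^2R}\le\frac{\theta}{n}.$$

Together with (14), this proves (13). □

We apply the lemma repeatedly. Call an ordered partition $(B_1,\dots,B_s)$ of $\{1,\dots,n\}$ *admissible* if it arises from the one-block partition by operations of the following kind: a block $B$ is replaced by two consecutive blocks $P,P'$, in this order, for which (13) holds with $N=M_{BB}$. The matrix $L$ of each operation is recorded. We write

$$I_j=B_1\cup\dots\cup B_j,\qquad \bar I_j=\{1,\dots,n\}\setminus I_j.$$

**Lemma 4.3.** For an admissible partition and each $j<s$, one can compute from the recorded matrices, in $n^{O(1)}$ operations, a matrix $L_j$ with

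$$\operatorname{rank}L_j\le\gamma n,\qquad \|M_{I_j\bar I_j}-L_j\|\le\theta. \tag{16}$$

**Proof.** The operations form a binary tree whose nodes are unions of consecutive blocks. The nodes that meet both $I_j$ and $\bar I_j$ are exactly those containing $B_j\cup B_{j+1}$. They form a path $V_1\supset\dots\supset V_h$ from the root, with $h<n$.

Each pair in $I_j\times\bar I_j$ is separated at exactly one node of this path, with its first index in the earlier child. Hence $M_{I_j\bar I_j}$ is the sum, over the splits $(P,P')$ of these nodes, of the submatrices of $M_{PP'}$ with rows $P\cap I_j$ and columns $P'\cap\bar I_j$, padded with zeros. Let $L_j$ be the same sum formed from the recorded matrices. The error is at most $h\theta/n\le\theta$.

For $a<h$, one child of $V_a$ has $|V_a|-|V_{a+1}|$ elements. By (13),

$$\operatorname{rank}L_j\le\gamma\sum_{a<h}(|V_a|-|V_{a+1}|)+\gamma|V_h|=\gamma n.\qquad\square$$

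**Theorem 4.2.** Let $M$ be a $P_0$-matrix of order $n$ with $\|M\|\le1$. For every $\theta\in(0,1)$ and $\gamma\in(0,1]$, there is an ordered partition $(B_1,\dots,B_s)$ with the following properties.

(i) For each $j<s$, the matrix $M_{I_j\bar I_j}$ is within distance $\theta$ of a matrix of rank at most $\gamma n$.

(ii) Every $\theta$-Newton matrix $J$ of every diagonal block $M_{B_jB_j}$ satisfies

$$\|J^{-1}\|\le(3n/\theta)^{6\lceil\gamma^{-1}\log_2n\rceil+6}.$$

**Proof.** Start with one block. As long as some block violates (ii), split it by Lemma 4.2. This stops after at most $n-1$ splits, and Lemma 4.3 gives (i). □

If $M$ admits no such split, path following needs no help.

**Corollary 4.1.** Let $M$ be a $P_0$-matrix with $\|M\|\le1$. Suppose that (13) fails for $N=M$, for all partitions into nonempty sets $P,P'$ and all $L$. Then, for every $q$ with $\|q\|\le1$, Algorithm 3.1 with $C$ from (11) and $r=\theta$ finds $x$ and $y=Mx+q$ with

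$$\|\min\{x,y\}\|\le(\theta/2)(1+\|x-y\|)$$

in $(n/\theta)^{O(\gamma^{-1}\log n)}$ Newton steps.

**Proof.** Lemma 4.2 excludes outcome (ii) of Lemma 3.1. Now apply (6). □

**Remark 4.1.** These bounds on Newton matrices also cover the unmodified smoothing function. At a point with $\|x-y\|\le b$, its Jacobian is a $\theta$-Newton matrix for $\theta=2\mu^2/(b^2+4\mu^2)$.

## 5. Complexity Bound

We use two assumptions:

(A1) $M$ is a $P_0$-matrix, $\|M\|\le1$, and $\|q\|\le1$.

(A2) LCP$(q,M)$ has a $\delta$-regular solution $(x^*,y^*)$.

Under these assumptions, $x^*$ is supported on $\alpha$ and $x_i^*(Mx^*)_i=-x_i^*q_i$ for all $i$. It follows that

$$\|x^*\|\le1/\delta,\qquad \|x^*-y^*\|=\max\{\|x^*\|,\|y^*\|\}\le2/\delta. \tag{17}$$

For an index set $I$ with complement $\bar I$, define

$$q^I:=q_I+M_{I\bar I}\,x^*_{\bar I}. \tag{18}$$

Then $(x_I^*,y_I^*)$ is a $\delta$-regular solution of LCP$(q^I,M_{II})$. Thus Lemmas 2.1 and 2.2 apply to each of these subproblems.

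We fix the parameters

$$r=\delta^3/300,\qquad \theta=r\delta/2,\qquad \gamma=\sqrt{(\log_2n)/n}, \tag{19}$$

and take $t$ and $C$ from (11).

The algorithm treats the blocks in order and enumerates approximations to the unknown vectors $q^{I_j}$. Errors could grow by a factor of order $1/\delta$ at each block. The following procedure prevents this by solving again on an estimate of the support.

**Procedure 5.1.** The input consists of an index set $I$, vectors $p,\tilde x\in\mathbb R^I$, and a tolerance $r'\in(0,r]$. Put

$$\beta=\{i\in I:(M_{II}\tilde x+p)_i<\delta/2\}.$$

Run Algorithm 3.1 on $(M_{\beta\beta},p_\beta)$ with parameters $(0,1/\delta,r')$ in place of $(\theta,C,r)$. If it returns a vector, extend that vector by zeros to $x\in\mathbb R^I$. If $\beta=\emptyset$, take $x=0$. The procedure *succeeds*, with output $x$, if a vector was obtained and

$$\|\min\{x,M_{II}x+p\}\|\le r'. \tag{20}$$

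**Lemma 5.1.** Suppose that (A1) and (A2) hold and that $\|p-q^I\|\le r$.

(i) Every successful output of Procedure 5.1 satisfies $\|x-x_I^*\|\le6r/\delta$, whatever the input $\tilde x$.

(ii) If $\|\tilde x-x_I^*\|\le70r/\delta^2$, then the procedure succeeds.

**Proof.**

(i) By (20), Lemma 2.1 applies with $\rho=3r$.

(ii) We have

$$\|M_{II}\tilde x+p-y_I^*\|\le71r/\delta^2<\delta/4.$$

Hence $\beta\subseteq\alpha$, and $y_i^*>\delta/4$ for $i\in I\setminus\beta$. In particular, $x_I^*$ is supported on $\beta$, and $q^\beta=(q^I)_\beta$.

If $\beta\ne\emptyset$, then $l(M_{\beta\beta})\ge\delta$. By Lemma 3.1 and (6), Algorithm 3.1 returns $x_\beta$ with

$$2\|\min\{x_\beta,M_{\beta\beta}x_\beta+p_\beta\}\|\le r'.$$

Lemma 2.1, applied on $\beta$ with $\rho=2r$, gives $\|x-x_I^*\|\le4r/\delta$. This bound is trivial if $\beta=\emptyset$.

For $i\in I\setminus\beta$, we have $x_i=0$ and

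$$(M_{II}x+p)_i>\delta/4-4r/\delta-r>0.$$

Therefore (20) holds. □

Part (i) allows us to keep just one vector for each candidate $p$. As a result, the number of candidates does not multiply from block to block.

**Algorithm 5.1.**

Step 0. Input. The data $M,q$ and numbers $\delta\in(0,1]$, $\epsilon\in(0,1)$ are given. Define the parameters by (19) and (11). Start with the one-block partition.

Step 1. Grids. Let $(B_1,\dots,B_s)$ be the current partition. For $j<s$, take $L_j$ from Lemma 4.3, let $k_j$ be its rank, and let the columns of $U_j$ be an orthonormal basis of its range. Put
$$G_j=\{q_{I_j}+U_jc:\ c\in(r/(2n))\mathbb Z^{k_j},\ \|c\|\le2n/\delta\}.$$
If $k_j=0$, this means $G_j=\{q_{I_j}\}$. Put $G_s=\{q\}$ and $I_0=\emptyset$, and let $T_0$ consist of the empty vector.

Step 2. Sweep. For $j=1,\dots,s$, do the following for every $p\in G_j$ and every $u\in T_{j-1}$.

(a) Run Algorithm 3.1, with parameters $(\theta,C,r)$, on the matrix $M_{B_jB_j}$ and the vector $p_{B_j}+M_{B_jI_{j-1}}u$. If it returns a matrix, go to Step 3.

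(b) If it returns a vector $v$, apply Procedure 5.1 with $I=I_j$, the vector $p$, $\tilde x=(u,v)$, and $r'=r$.

For each $p\in G_j$, place the first successful output, if there is one, in the table $T_j$. When $T_s$ is complete, go to Step 4.

Step 3. Split. Apply Lemma 4.2 to the returned matrix and replace $B_j$ by $P,P'$. Discard the tables and go to Step 1.

Step 4. Final Correction. If $T_s=\{\tilde x\}$, apply Procedure 5.1 with $I=\{1,\dots,n\}$, $p=q$, and $r'=\min\{r,\epsilon\}$. Return its output if it succeeds. In all other cases, report failure.

**Theorem 5.1.** Suppose that (A1) holds.

(i) Algorithm 5.1 stops after at most

$$(n/\delta)^{O(\sqrt{n\log n})}+O(\delta^{-2}\log(1/\epsilon))$$

Newton steps. The number of arithmetic operations is at most $n^{O(1)}$ times this bound, and all implied constants are absolute. Any returned vector is an $\epsilon$-solution.

(ii) If (A2) also holds, then the algorithm returns a vector.

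**Proof.**

(i) The partition is always admissible, and Step 3 is executed at most $n-1$ times. By (16) and (19),

$$|T_j|\le|G_j|\le\big(1+8n^2/(r\delta)\big)^{\gamma n}=(n/\delta)^{O(\sqrt{n\log n})}. \tag{21}$$

Hence the number of pairs $(p,u)$ treated over all blocks and all sweeps is $(n/\delta)^{O(\sqrt{n\log n})}$.

Every grid vector has norm $(n/\delta)^{O(1)}$. The same is true of every table entry, by Lemma 3.1(i) with $1/\delta$ in place of $C$. Therefore $\ln(6\mu_0/r)=O(\log(n/\delta))$ in every call made in Step 2. Moreover,

$$C=(1800n/\delta^4)^{6t+6},\qquad t=\lceil\sqrt{n\log_2n}\,\rceil.$$

By Lemma 3.1, each such call takes $(n/\delta)^{O(\sqrt{n\log n})}$ Newton steps. Step 4 takes $O(\delta^{-2}\log(2/(\delta\epsilon)))$ steps. This proves the iteration bound.

A Newton step, a split, and the construction of a grid vector each take $n^{O(1)}$ operations. A returned vector is an $\epsilon$-solution by (20).

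(ii) Consider the last sweep, which ends without a split. We first show that every grid $G_j$ contains a vector $p^j$ with

$$\|p^j-q^{I_j}\|\le r. \tag{22}$$

For $j=s$, take $p^s=q$. For $j<s$, write $L_jx^*_{\bar I_j}=U_jc^*$. By (16) and (17),

$$\|c^*\|\le\|L_jx^*_{\bar I_j}\|_2\le\sqrt n\,(1+\theta)/\delta\le2n/\delta.$$

Round each entry of $c^*$ toward zero to a multiple of $r/(2n)$, and call the result $c$. Then $p^j=q_{I_j}+U_jc$ belongs to $G_j$, and

$$\|p^j-q^{I_j}\|\le\|c-c^*\|_2+\theta\|x^*\|\le r/2+r/2.$$

This proves (22).

We next prove by induction on $j$ that $T_j$ contains a vector $u^j$ with

$$\|u^j-x^*_{I_j}\|\le6r/\delta. \tag{23}$$

There is nothing to prove for $j=0$. For $j\ge1$, consider the pair $(p^j,u^{j-1})$ in Step 2. By (18),

$$q^{B_j}=(q^{I_j})_{B_j}+M_{B_jI_{j-1}}x^*_{I_{j-1}}.$$

So the vector supplied in Step 2(a) differs from $q^{B_j}$ by at most

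$$r+6r/\delta\le\rho:=7r/\delta.$$

By (19), $\rho<\delta^2/10$ and $\theta\le\rho\delta/5$.

Since this sweep has no split, Step 2(a) returns a vector $v$ with $\|\Phi_0(v)\|\le r\le3\rho$. Lemma 2.2 gives

$$\|v-x^*_{B_j}\|\le70r/\delta^2.$$

Thus $\tilde x=(u^{j-1},v)$ satisfies the hypothesis of Lemma 5.1(ii), and Step 2(b) succeeds. Consequently, $T_j$ has an entry for $p^j$.

That entry may have been produced from a different element of $T_{j-1}$. It nevertheless satisfies (23), by (22) and Lemma 5.1(i). This completes the induction.

For $j=s$, the only entry of $T_s$ is within $6r/\delta$ of $x^*$. Step 4 therefore succeeds by Lemma 5.1(ii). □

**Corollary 5.1.** Under (A1) and (A2), an $\epsilon$-solution can be computed within the bound (3) without knowledge of $\delta$. The number of arithmetic operations is $2^{o(n)}\log(2/\epsilon)$ whenever

$$\log(1/\delta)=o\big(\sqrt{n/\log n}\big).$$

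**Proof.** Run Algorithm 5.1 with the trial values $1,1/2,1/4,\dots$ until it returns a vector. Theorem 5.1(i) applies to every run. A $\delta$-regular solution is $\delta'$-regular for all $0<\delta'\le\delta$, so the process stops at a trial value greater than $\delta/2$. Summing the costs gives (3), from which the second assertion follows. □

## 6. Role of the Assumptions

We first show that $\delta$ and $l(M)$ can be exponentially far apart. The matrix is of the cyclic type used by Morris (Ref. 17).

**Example 6.1.** Let $n\ge3$ be odd, and define

$$(Mx)_i=(x_i+2x_{i-1})/3,\qquad x_0:=x_n,\qquad q=(-1,\dots,-1,1)^T/3.$$

Every proper principal submatrix is triangular after a permutation, and $\det M=(1+2^n)/3^n$. Hence $M$ is a $P$-matrix.

Let $x_i^*=1$ for odd $i\le n-2$, and $x_i^*=0$ otherwise. Then $y^*$ vanishes on the support of $x^*$ and equals $1/3$ elsewhere. The submatrix on the support is $I/3$, so the solution is $1/3$-regular.

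On the other hand, take $u_i=(-2)^{i-1}$ for $i<n$ and $u_n=0$. Then $\max_iu_i(Mu)_i=1/3$ and $\|u\|=2^{n-2}$, so that $l(M)\le4^{2-n}/3$.

Regularity alone does not account for Theorem 5.1. The exponential time hypothesis implies that 3-SAT with $m$ variables and $k$ clauses cannot be decided in time $2^{o(m+k)}$ (Ref. 18).

**Proposition 6.1.** There is an absolute constant $\epsilon>0$ with the following property. Under the exponential time hypothesis, no deterministic Turing machine finds an $\epsilon$-solution in time $2^{o(n)}$ for all problems whose data are multiples of $1/18$, satisfy $\|M\|,\|q\|\le1$, and admit a $1/18$-regular solution.

**Proof.** Given a formula, introduce unknowns $a_i,b_i$ for the two literals of variable $i$, a further unknown $u_i$, and an unknown $v_c$ for each clause $c$. Thus $n=3m+k$. The slacks complementary to $a_i,b_i,u_i,v_c$ are defined to be one third of

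$$a_i+2b_i-1,\qquad 2a_i+b_i-1,\qquad a_i+b_i-5/6,\qquad \sigma_c-1/2,$$

respectively, where $\sigma_c$ is the sum of the unknowns for the literals in $c$.

A satisfying assignment, together with $u=0$ and $v=0$, gives a solution. Its slacks vanish exactly at the true literals and are at least $1/18$ elsewhere. The submatrix on the true literals is $I/3$. So the solution is $1/18$-regular.

Conversely, in an $\epsilon$-solution, the first two complementarity conditions place $(a_i,b_i)$ within $O(\epsilon)$ of one of

$$(0,0),\qquad(1,0),\qquad(0,1),\qquad(1/3,1/3).$$

All slacks are at least $-\epsilon$. For a small enough constant $\epsilon$, the third slack excludes the first and last points, and the fourth shows that rounding satisfies every clause. Running the supposed machine with a time limit and checking the rounded output would therefore decide 3-SAT in time $2^{o(m+k)}$. □

The decomposition in Theorem 4.2 holds for every normalized $P_0$-matrix. Regularity is used only to make a coarse grid sufficient and to keep the errors from growing. We do not know whether a well-conditioned basis matrix with a strict complementarity margin can replace (A2), or whether the exponent $\sqrt{n\log n}$ can be reduced to a power of $\log n$.
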